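# THE HALTING PROBLEM FOR THE AFFINE SCALING METHOD WITH STEP FRACTIONS ABOVE TWO-THIRDS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study, in exact arithmetic, the affine scaling method for linear programming which moves a fixed fraction $\alpha$ of the way to the boundary. We prove that for every rational $\alpha\in(2/3,1)$ the method simulates an arbitrary counter machine on a suitable degenerate problem. There is one unbounded problem for which it is undecidable, given a rational starting point, whether the method detects the unboundedness. It is also undecidable whether the method, started at the analytic center of a given bounded rational problem, converges to the optimal solution. The constant $2/3$ is sharp for the latter result.

## §1. Introduction

This paper asks whether one can tell in advance that the long-step affine scaling method will solve a given linear programming problem (LP). The method is due to Dikin [7] and was rediscovered in [2, 17]. Wei [18] studied it for every step fraction $\alpha\in(0,1)$ under a nondegeneracy assumption, the condition F, and stated a dichotomy. If the minimum is finite, the iterates converge to an optimal solution. Otherwise the normalized scaled direction tends to $-1/\sqrt l$ on the $l$ unbounded components and to zero on the others, and this gives a stopping rule.

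Tsuchiya and Muramatsu [16] removed nondegeneracy for $\alpha\le2/3$. They proved convergence to an optimal solution whenever the problem has one, has a strictly positive feasible point, and has a nonconstant objective on its feasible region. For larger $\alpha$ the dual estimates may fail to converge [10], and chaotic behavior has been observed [4, 5]. Mascarenhas [12] found convergence to a nonoptimal point for $\alpha=0.999$, and Terlaky and Tsuchiya [15] extended his example to $\alpha$ above about $0.91$. This leaves the question of what condition should replace the condition F for long steps.

We show that no decidable condition on the data and the starting point is both necessary and sufficient. For every rational $\alpha\in(2/3,1)$, and in exact arithmetic, we prove the following.

* On one fixed unbounded problem, the method can be started so that it reaches Wei's limit, and his stopping rule applies, exactly when a given machine halts. Otherwise it converges to a vertex (Theorem 4.1).
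* On one fixed bounded problem, the set of rational starting points from which it converges to the optimum is a complete recursively enumerable set. If the problem may vary, undecidability persists with the analytic center as starting point (Theorem 5.1, Corollary 5.3).

In these constructions both outcomes persist under small changes of the starting point. In particular, false convergence occurs on open sets for rational $\alpha$ arbitrarily close to $2/3$. Our problems are highly degenerate and repeat many constraints, and we give no bound on their size.

We first build a cycle of rays along which the iterates approach a nonoptimal vertex. Next we add variables which vanish on the cycle and serve as memory. Ties in the ratio test then compute minima of linear forms in the stored values. The resulting computation keeps the iterates near the cycle until the machine halts, and then releases them along an improving ray.

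The passage to a cross-section of a homogeneous problem, and the use of a periodic orbit there, come from [12, 15, 16]. Steering an interior point method by repeated redundant constraints is an idea of [6]. The simulation of machines by piecewise linear maps goes back to [11, 14], and its use in stability problems to work such as [3]. The closest hardness results we know for an LP algorithm concern the simplex method [1, 8, 9], which is finite and so cannot exhibit undecidability. Our proofs use none of the theorems of [18].

## §2. Algorithm

This section states the method and rewrites it for problems given by inequalities. Consider

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,\tag{2.1}$$

where $A$ has $n$ columns and full row rank.

**Algorithm A.** Given $\alpha\in(0,1)$ and a feasible $x^{(0)}>0$, repeat for $t=0,1,\dots$:

(1) Put $D_t=\operatorname{diag}(x^{(t)})$, and let $c_p^{(t)}$ be the orthogonal projection of $D_tc$ onto the null space of $AD_t$.

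(2) Put $p^{(t)}=c_p^{(t)}/\|c_p^{(t)}\|_2$ and $q_t=\max_ip_i^{(t)}$.

(3) Put $x^{(t+1)}=x^{(t)}-(\alpha/q_t)D_tp^{(t)}$.

If $q_t\le0$, then $-D_tp^{(t)}$ is an improving ray. The criterion for unboundedness in [18] is $\lim p^{(t)}\le0$. With a fixed positive tolerance it becomes the following.

**Stopping rule.** Stop and report unboundedness when $q_t$ is at most the tolerance.

Let $\ell_1,\dots,\ell_n$ be affine functions on a coordinate space $V$ whose gradients span the dual space. The substitution $x_i=\ell_i(v)$ turns the minimization of a linear form $c(v)$ subject to $\ell_i(v)\ge0$ into a problem (2.1), up to a constant in the objective. Put

$$H(v)=\sum_i\frac{\nabla\ell_i\nabla\ell_i^T}{\ell_i(v)^2},\qquad \Delta(v)=H(v)^{-1}c.$$

The components of $c_p$ are $\nabla\ell_i^T\Delta/\ell_i(v)$, and Algorithm A becomes

$$v\mapsto v-\theta\Delta(v),\qquad \theta=\alpha\Big/\max_i\frac{\nabla\ell_i^T\Delta(v)}{\ell_i(v)}.\tag{2.2}$$

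A common factor in $H$ does not change the step. We may therefore give the constraints positive rational *weights* in $H$, which are realized by repeating them. If all $\ell_i$ are linear, the map (2.2) commutes with multiplication by positive scalars.

From now on $\alpha\in(2/3,1)$ is rational, $\beta=1-\alpha<1/3$, and $|\cdot|$ is the maximum norm. Quadratic forms are identified with symmetric matrices. Unless stated otherwise, the constants in our estimates do not depend on the small parameter $\varepsilon$ introduced below.

## §3. Construction of the Problem

This section embeds a piecewise linear computation in Algorithm A.

A *gate program* on $R^d$ is a list $f_1,\dots,f_G$ in which each $f_i$ is the minimum of finitely many rational linear forms in the argument and in $f_1,\dots,f_{i-1}$. Let $F:R^d\to R^d$ and $h:R^d\to R$ be computed by such a program. Fix a rational $\lambda\in(0,1/2]$ with $|\lambda F(\Phi)|\le|\Phi|/2$ for all $\Phi$. We may assume that the last $d+1$ gates are $(\lambda F,h)$.

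We shall work in a space $V=R^N\oplus Y\oplus Re_u$. The unit vectors $e_k$ of $R^N$ are indexed by *phases* $k$ modulo $N$. The form $\sigma$ is the sum of the coordinates in $R^N$, and $u$ is the last coordinate. At a time $t\equiv k$ we write the iterate as

$$v^{(t)}=\sigma_t(e_k+S_t),\qquad\sigma(S_t)=0.$$

The *deviation* $S$ has parts $(\xi,y,u)$, and we put $X=(\xi,y)$.

**Theorem 3.1.** *There are $V$ as above with $2^{-N}\le\lambda$, numbers $g_k\in(1/4,1/3)$, and for each small rational $\varepsilon>0$ a rational problem $LP_\varepsilon$, with the following properties.*

*(a) The objective is $\sigma-\varepsilon u$. The constraints are linear forms which are nonnegative at $e_u$, so the problem is unbounded. Algorithm A maps $e_k$ to $g_ke_{k+1}$.*

*(b) Starting at phase $0$, $N$ steps map a small deviation $S$ to $\mathcal L_\varepsilon S+O(|S|^2)$. The maps $\mathcal L_\varepsilon$, defined also for $\varepsilon=0$, are positively homogeneous and uniformly Lipschitz. They take values in a fixed rational subspace $\mathcal S\ni e_u$, and $\mathcal L_\varepsilon S-\mathcal L_0S=O(\varepsilon|S|)$.*

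*(c) There are linear maps $\Phi,z,\mathcal N$, whose coefficients are rational functions of $\varepsilon$ over $Q$ with no pole at $0$, such that $(\Phi,z)$ maps $\mathcal S$ onto $R^{d+1}$ and $\mathcal N$ is nilpotent. For $S\in\mathcal S$ with $z(S)\le0$,*

$$\Phi(\mathcal L_\varepsilon S)=\lambda F(\Phi(S)),\quad z(\mathcal L_\varepsilon S)=h(\Phi(S)),\quad \mathcal L_\varepsilon S=\mathcal NS+O(|z(S)|+|\Phi(S)|).\tag{3.1}$$

*(d) We have $\Phi(e_u)=0$, $\mathcal Ne_u=0$ and $z(e_u)>0$. There is $\Lambda>1$ such that, for $\varepsilon=0$, $z(S)=0$ and $s\ge0$,*

$$\mathcal L_0(S+se_u)=\mathcal L_0S+\Lambda se_u.\tag{3.2}$$

The proof needs four lemmas. Choose a rational $a\in(0,1/4)$ so small that

$$g=\frac{1-a^2}{3+a^2},\qquad\gamma=\frac{1+a}{1-a}$$

satisfy $g>\beta\gamma$. This is the only use of $\alpha>2/3$. Choose an even $N\ge G+3$ with $2^{-N}\le\lambda$ and $\gamma^{N-1}>4\gamma/(\gamma-1)$. Take distinct rationals $\zeta_k$ very close to $(-1)^ka$, and set

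$$g_k=\frac{\zeta_k(1-\zeta_k^2)}{2\zeta_k-\zeta_{k+1}(1+\zeta_k^2)},\qquad d_k=e_k-g_ke_{k+1}.\tag{3.3}$$

Then $g_k$ is close to $g$, so that $1/4<g_k<1/3$ and $g_k>\beta\gamma$.

Consider any coordinate space containing $R^N$, and call its other coordinates *hidden*. For a linear form $w$ on it put

$$w_k=w(e_k),\qquad\rho_k(w)=\frac{w(d_k)}{w_k}=1-g_k\frac{w_{k+1}}{w_k},\qquad r_k(w)=\frac{\rho_k(w)}{w_k}.$$

We call $w$ *nonblocking* if $w_k>0$ and $\rho_k(w)<\alpha$ for all $k$. Such forms make up an open convex cone. The *jet* of $w$ is the following list of $N$ pairs of quadratic forms:

$$j(w)=\big(w^2/w_k^2,\ \rho_k(w)\,w^2/w_k^2\big)_k .$$

The jet of a weighted family of forms is the weighted sum $(H_k,T_k)_k$ of their jets, so $H_k=H(e_k)$. If $H_k$ is nonsingular and $H_kd_k=\theta_kc$ with $\theta_k>0$, then differentiating $H\Delta=c$ gives

$$\theta_k\Delta(e_k+S)=d_k+(I-J_k)S+O(|S|^2),\qquad J_k=I-2H_k^{-1}T_k.\tag{3.4}$$

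Let $W$ be the space of all lists $(H_k,T_k)_k$ such that $T_ke_k=H_kd_k$ for every $k$ and $H_k(e_k,e_k)$ is independent of $k$. Every jet lies in $W$. A member of $W$ is a *regular jet* if it is interior, in $W$, to the convex cone generated by the jets of nonblocking forms.

**Lemma 3.2.** *The jets of any nonempty open set of forms span $W$. A rational regular jet is the jet of a finite family of rational nonblocking forms with positive rational weights, and this family can be chosen to include any finitely many prescribed such forms. In particular, its $H_k$ are positive definite.*

*Proof.* A linear functional on lists takes at $j(w)$ the value

$$\sum_k\frac{w_kP_k(w)+w(d_k)Q_k(w)}{w_k^3},$$

with quadratic forms $P_k,Q_k$. Suppose that this vanishes on an open set. The terms are homogeneous of degree zero and can have poles only on distinct hyperplanes. So they are constants $c_k$ with sum zero. Hence $Q_k=w_kw(v_k)$ and $P_k=c_kw_k^2-w(d_k)w(v_k)$ for some vectors $v_k$. The functional is then

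$$\sum_k\big[c_kH_k(e_k,e_k)+T_k(e_k,v_k)-H_k(d_k,v_k)\big],$$

which vanishes on $W$.

For the second assertion, subtract small rational multiples of the prescribed jets. The remainder is interior to a cone generated by the jets of finitely many nonblocking forms, and we may perturb these forms to rational ones. By Carathéodory's theorem the remainder is a nonnegative combination of linearly independent rational jets, so the coefficients are rational. Prescribing a basis of forms shows that $H_k$ is positive definite. ∎

**Lemma 3.3.** *There is a rational regular jet on $R^N$ with*

$$H_kd_k=\theta_k\sigma,\qquad\theta_k>0\quad\text{for all }k.\tag{3.5}$$

*Proof.* Consider the linear map which sends a jet to the list of forms $H_kd_k$ modulo $\sigma$. It sends $j(w)$ to $(r_k(w)w)_k$. We claim that the image of the cone generated by the nonblocking forms is the whole target space.

Otherwise there is a matrix $Z\ne0$ with $Z\sigma=0$ such that $\Theta(w)=r(w)^TZw\ge0$ for all nonblocking $w$. Here forms are identified with the vectors $(w_k)$. The forms $\sigma\pm\zeta$ are nonblocking because $g>\beta\gamma$. For $w$ near $\zeta$, put $\Psi(w)=r(\sigma+w)-r(\sigma-w)$. Direct calculation gives

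$$\Psi_k(w)=-\frac{2g_k(1+w_k^2)}{(1-w_k^2)^2}\big(w_{k+1}-\varphi_k(w_k)\big),\qquad\varphi_k(s)=\frac{s(2g_k-1+s^2)}{g_k(1+s^2)}.$$

By (3.3), $\Psi(\zeta)=0$. Each $\varphi_k'(\zeta_k)$ is close to $-1+8a^2/(1-a^4)\in(-1,0)$. Thus $\prod_k\varphi'_k(\zeta_k)\ne1$, and the Jacobian of $\Psi$ at $\zeta$ is nonsingular.

The nonnegative function $\Theta(\sigma+w)+\Theta(\sigma-w)=\Psi(w)^TZw$ vanishes at $\zeta$. So does its gradient, which gives $Z\zeta=0$. Hence $\Theta$ attains its minimum $0$ at every $\sigma+s\zeta$ with $|s|<1$, and the vanishing of its gradient there gives

$$Z^Tr(\sigma+s\zeta)=0.$$

The function $s\mapsto r_k(\sigma+s\zeta)$ has its only pole at $-1/\zeta_k$, and this is a double pole since $\zeta_{k+1}\ne\zeta_k$. These $N$ functions are therefore linearly independent. So $Z=0$, a contradiction.

A linear map sends the relative interior of a convex set onto the relative interior of its image. Hence some regular jet is mapped to zero. The kernel is a rational subspace, so this jet can be taken rational. Finally, $\theta_k(1-g_k)=H_k(d_k,d_k)>0$. ∎

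We need two special families of forms on $R^N$. Let $\pi^k$ equal $\beta/g_k$ at $e_{k+1}$ and $1$ at every other $e_i$. Then $\rho_k(\pi^k)=\alpha$, and $\rho_i(\pi^k)<\alpha$ for $i\ne k$.

Next, let $w^j_k=\gamma^{[j-k]}$, where $[\cdot]$ is the residue in $\{0,\dots,N-1\}$. The forms $w^j$ are nonblocking. For $j\ne k$ the numbers $r_k(w^j)$ are positive, and their sum over $j$ is less than $1/(\gamma-1)$. On the other hand, $r_k(w^k)=1-g_k\gamma^{N-1}<-1/(\gamma-1)$. By diagonal dominance, the system

$$\sum_j\mu_jr_k(w^j)=-\theta_k\quad\text{for all }k\tag{3.6}$$

has a unique solution, and it is rational and positive. The sign pattern also shows that, for any numbers $b_j$,

$$\sum_j\mu_jr_k(w^j)b_j\le-\theta_kb_k\quad\text{if }b_j\le b_k\text{ for all }j.\tag{3.7}$$

Suppose now that a problem satisfies $H_kd_k=\theta_kc$. Suppose also that its constraints are nonblocking forms together with, for each $k$, one or more *test forms* $\pi^k+\omega$, where $\omega$ involves only hidden coordinates. Then Algorithm A maps $e_k$ to $g_ke_{k+1}$. Near $e_k$, (2.2) and (3.4) give

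$$\theta/\theta_k=1+\alpha^{-1}\min_\omega(\pi^k+\omega)(J_kS-\beta S)+O(|S|^2).$$

Up to $O(|S|^2)$, the next deviation $S'$ is therefore given by

$$g_kS'=J_kS-\sigma(J_kS)e_{k+1}+\alpha^{-1}\big(\pi^k(J_kS-\beta S)+\nu_k\big)(e_{k+1}-e_k),\tag{3.8}$$

$$\nu_k=\min_\omega\omega(J_kS-\beta S).\tag{3.9}$$

We regard (3.8) as a linear system with inputs $\nu_k$, and we put

$$z(S)=u(J_0S-\beta S).$$

The next lemma concerns the system which will arise in the limit $\varepsilon=0$. Its $J_k$ acts on $R^N\oplus Re_u$. The $R^N$ part of $J_kS$ is obtained by applying $I-2H_k^{-1}T_k$ to the $R^N$ part of $S$, and the $u$ part is determined by

$$\sum_j\mu_j\frac{(w^j+u)(J_kS)}{(w^j_k)^2}=\sum_j\mu_j\big(1-2\rho_k(w^j)\big)\frac{(w^j+u)(S)}{(w^j_k)^2}.\tag{3.10}$$

Thus $J_ke_u=M^u_ke_u$, where

$$M_k^u=1-\frac2{\chi^u_k}\sum_j\frac{\mu_jr_k(w^j)}{w^j_k},\qquad\chi_k^u=\sum_j\frac{\mu_j}{(w_k^j)^2}.$$

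By (3.7), $M_k^u>1$. In particular, $z(e_u)>0$.

**Lemma 3.4.** *The jet of Lemma 3.3 can be chosen so that, in this system started at $S_0=0$, the map $(\nu_0,\dots,\nu_{N-1})\mapsto(\xi_N,u_N)$ is bijective and the coefficient of $\nu_{N-1}$ in $z(S_N)$ is nonzero.*

*Proof.* Keep the $H_k$ fixed. Each assertion then says that a polynomial in the $T_k$ is nonzero. The list $(H_k,\theta_k\sigma^2)_k$ lies in $W$. It suffices to prove both assertions for this list, because a suitable small rational move towards it then gives the required regular jet.

For this list, $I-2H_k^{-1}T_k=I-2d_k\sigma$ is the identity on $\ker\sigma$. A triangular change of inputs turns (3.8) into

$$g_k\xi_{k+1}=\xi_k+\nu_k'(e_{k+1}-e_k),\qquad g_ku_{k+1}=M_k^uu_k-\frac{2\tau_k(\xi_k)}{\chi^u_k},$$

where $\tau_k=\sum_j\mu_jr_k(w^j)\,w^j/w^j_k$. We have $w_i^j/w_k^j\le\gamma^{[k-i]}$, with equality for $j=k$. So (3.6) and (3.7) give

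$$\tau_k(e_k-e_i)>0\quad\text{for }i\ne k.$$

The case $k=0$, $i=N-1$ proves the second assertion.

If $\xi_N=0$, there is a number $s$ such that $g_0\cdots g_{k-1}\xi_k=s(e_k-e_0)$ for all $k$. The terms $\tau_k(\xi_k)$, $1\le k<N$, then all have the sign of $s$. So $u_N=0$ forces $s=0$, and all inputs vanish. Both spaces have dimension $N$, and the first assertion follows. ∎

Let $K\subset R^{2N}$ be the convex cone generated by the vectors $(1/w_k^2,\rho_k(w)/w_k^2)_k$ with $w$ nonblocking. It has interior points, because the monomials $w_k^{-2}$ and $w_{k+1}w_k^{-3}$ are distinct.

**Lemma 3.5.** *Let $\mathcal J$ be a rational regular jet, and let $y$ be a new hidden coordinate. Let $\Gamma_k$ be rational forms in the old coordinates which vanish at $e_k$ and $e_{k+1}$. If $(\chi_k,\psi_k)_k$ is a rational interior point of $K$, then for small rational $\eta>0$,*

$$\mathcal J+\eta^2\big(\chi_k(y-\Gamma_k)^2,\ \psi_k(y-\Gamma_k)^2\big)_k\tag{3.11}$$

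*is a rational regular jet.*

*Proof.* First consider $\mathcal J+(\chi_ky^2,\psi_ky^2)_k$. Take a functional on $W$ which is nonnegative on the jets of nonblocking forms and nonpositive at this point. Its value at $j(w+sy)$ is $\Theta_0(w)+s\Theta_1(w)+s^2\Theta_2(w)$. This is nonnegative for all real $s$, so $\Theta_0,\Theta_2\ge0$.

The functional is therefore nonnegative at each of the two summands, and so vanishes at both. They are interior points of their respective cones. Hence $\Theta_0=\Theta_2=0$, and then $\Theta_1=0$. The functional is zero, so the point is regular.

Replacing $y$ by $y-\eta\Gamma_k$ in the $k$-th pair is a small perturbation within $W$, and preserves regularity. Rescaling $y$ by $\eta$ gives (3.11). ∎

We call such a coordinate $y$ a *cell*. Adding a cell preserves (3.5). Suppose that cells are added one after another. In coordinates where each $y$ is replaced by $y-\Gamma_k$, both $H_k$ and $T_k$ are block diagonal. Hence the cells do not affect the action of $J_k$ on the other coordinates, and (3.8) gives

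$$(y-\Gamma_k)(S')=\frac{M_k}{g_k}(y-\Gamma_k)(S),\qquad M_k=1-\frac{2\psi_k}{\chi_k}.\tag{3.12}$$

The *multiplier* $M_k$ is negative near the generator of $K$ given by $\sigma$, and positive near the one given by $w^k$. So any one multiplier can be made zero, while the others vary freely in an open set.

Let $\varphi$ be a rational form in the existing coordinates with $\varphi(e_k)=0$. A *register sampling $\varphi$ at phase $k$* is a pair of cells $y^1,y^2$ chosen as follows. Both have

$$\Gamma_k=-\varphi(e_{k-1})e_{k-1}^*,\qquad\Gamma_{k-1}=\varphi+\Gamma_k,$$

where $e_{k-1}^*$ is a coordinate form, and their other $\Gamma_i$ are zero. Both have $M_{k-1}=0$. They have different $M_k$, and their remaining multipliers agree and differ from $0$ and $\beta$.

Put $R=y^1-y^2$, and let $t\equiv k$. The preceding step makes $y^1=y^2=\Gamma_{k-1}$ at $S_t$. By (3.12):

* $R(S_t)=0$, and $R(S_{t+i})$ is a fixed nonzero multiple of $\varphi(S_t)$ for $1\le i<N$.
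* $R(J_{k+i}S_{t+i}-\beta S_{t+i})=g_{k+i}R(S_{t+i+1})-\beta R(S_{t+i})$ is a fixed nonzero multiple of $\varphi(S_t)$ for $0\le i<N$.

In view of (3.9), test forms can thus use $\varphi(S_t)$, with arbitrary rational coefficients, at each of the steps $t,\dots,t+N-1$.

**Proof of Theorem 3.1.**

*Step 1: the jet.* Start from the jet of Lemma 3.4. For $k=0,\dots,G+1$, add registers sampling at phase $k$ the coordinates of $R^N$ other than the $k$-th. These determine $\xi_k$. Then add a second layer of registers, which sample the contents $R$ of the first layer at phase $N-1$. The cells form the space $Y$. Call the resulting regular jet $\mathcal J$.

Let $\mathcal S\subset\ker\sigma$ be defined by the equations $y=\Gamma_{N-1}$ for the cells of the registers which sample at phase $0$. Every period of (3.8) ends in $\mathcal S$. In a period starting in $\mathcal S$, the test forms at phase $k$ can use $\xi_0,\dots,\xi_{\min(k,G+1)}$. For $k\le G$ they can also use the initial contents of the second layer.

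Choose a finite set $B$ of rational nonblocking forms on $R^N\oplus Y$ such that:

* the jets $j(w+u)$, $w\in B$, span the space $W$ belonging to $V$;
* $B$ is invariant under the change of sign of $Y$;
* $B$ contains $\sigma\pm\eta\varphi$ for some $\eta>0$ and every coordinate form $\varphi$ of $R^N\oplus Y$.

This is possible by Lemma 3.2, since jets are invariant under scaling of the form. Define $\mu_j(\varepsilon)=\mu_j+O(\varepsilon)$ by

$$\sum_j\mu_j(\varepsilon)r_k(w^j)+\varepsilon\sum_{w\in B}r_k(w)=-\theta_k.$$

The jet of $LP_\varepsilon$ will be

$$\mathcal J+\varepsilon\sum_j\mu_j(\varepsilon)\big[j(w^j+u)-j(w^j)\big]+\varepsilon^2\sum_{w\in B}\big[j(w+u)-j(w)\big].\tag{3.13}$$

It satisfies $H_kd_k=\theta_k(\sigma-\varepsilon u)$. By the symmetry of $B$, the added terms do not involve $Y$. So (3.12) still holds, and $(\xi,u)$ obeys a linear system of its own.

After division of the $u$ row by $\varepsilon$, the equation $H_kJ_k=H_k-2T_k$ is nonsingular at $\varepsilon=0$. Thus $J_k$ is rational in $\varepsilon$ with no pole at $0$, and its limit is given by (3.10). The conclusions of Lemma 3.4 persist for small $\varepsilon$.

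*Step 2: the inputs.* Use $(\xi_0,z)$, where $z=z(S_0)$, as coordinates for $(\xi_0,u_0)$. By Lemma 3.4 there are linear inputs $\nu_k=K_k(\xi_0)$ which lead from $(\xi_0,0)$ to $\xi_N=u_N=0$. For the moment regard $z\le0$ and $f_1,\dots,f_G$ as free numbers, and take

$$\nu_k=K_k(\xi_0)+\begin{cases}\min(z,0),&k=0,\\ f_k,&1\le k\le G,\\ 0,&G<k<N-1,\\ K'(z,f_1,\dots,f_G),&k=N-1.\end{cases}\tag{3.14}$$

By the second part of Lemma 3.4, we can choose the linear form $K'$ so that $z(S_N)=f_G$.

The coefficient of $z$ in $\xi_1$ is $(e_1-e_0)/(\alpha g_0)+O(\varepsilon)\ne0$. So $z$ is a linear function $\hat z$ of $(\xi_0,\xi_1)$. Then $u_0$ is known, and by induction each $f_k$ is a linear function $\hat f_k$ of $\xi_0,\dots,\xi_{k+1}$.

At the end of the period the second layer holds $\xi_0,\dots,\xi_{G+1}$, up to fixed nonzero factors. Let $\Phi(S)$ be the result of applying $(\hat f_{G-d},\dots,\hat f_{G-1})$ to the values so held in $S$. These contents are free coordinates on $\mathcal S$, and the $f_k$ were free. So $\Phi$ is onto. Since $\Phi(e_u)=0$ and $z(e_u)>0$, the map $(\Phi,z)$ is onto as well.

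Now let $f_k$ be the $k$-th gate of the program, evaluated at $\Phi(S_0),\hat f_1,\dots,\hat f_{k-1}$. In $K'$ use $\hat z,\hat f_1,\dots,\hat f_G$. Apart from the term $\min(z,0)$, each input is then a minimum of linear forms in quantities available at its phase. It is realized in (3.9) by finitely many test forms $\pi^k+\omega$ with $\omega$ involving only $Y$. At phase $0$ we take the two test forms

$$\pi^0+\omega_0\quad\text{and}\quad\pi^0+\omega_0+u,$$

where $\omega_0$ reads $K_0(\xi_0)$. They produce the additional term $\min(z,0)$. All coefficients are rational functions of $\varepsilon$ with no pole at $0$.

*Step 3: the constraints.* By Lemma 3.2, represent $\mathcal J$ by a weighted family which contains $B$ and the $w^j$. Write the sum of the jets of the test forms as $\sum_{w\in B}c_w(\varepsilon)j(w+u)$, with rational functions $c_w$ having no pole at $0$. The constraints of $LP_\varepsilon$ are:

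1. the family representing $\mathcal J$, with the weight of $w^j$ lowered by $\varepsilon\mu_j(\varepsilon)$ and that of each $w\in B$ lowered by $\varepsilon^2$;
2. the forms $w^j+u$, with weights $\varepsilon\mu_j(\varepsilon)$;
3. the forms $w+u$, $w\in B$, with weights $\varepsilon^2-\varepsilon^3c_w(\varepsilon)$;
4. the test forms, with weights $\varepsilon^3$.

For small rational $\varepsilon>0$ all weights are positive and rational, and the total jet is exactly (3.13). This proves (a).

*Step 4: the period map.* Let $\mathcal L_\varepsilon$ be the composition of the $N$ steps (3.8), (3.9). After division of its $u$ row by $\varepsilon$, the system $H(v)\Delta=c$ is smooth and nonsingular near $(\varepsilon,v)=(0,e_k)$. So the remainders are uniform in $\varepsilon$, and (b) follows.

If $S\in\mathcal S$ and $z(S)\le0$, then $\hat z=z$ and $\hat f_k=f_k$. This gives the first two equations of (3.1).

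Define $\mathcal NS$ by changing $u$ so that $z=0$ and then applying the inputs $K_k(\xi_0)$ for one period. The outcome is linear in the initial state and the inputs, and $f_k=O(|\Phi(S)|)$. This gives the third equation of (3.1). Every $\mathcal NS$ has $\xi=u=0$. On such vectors $\mathcal N$ is triangular by (3.12). Its diagonal is zero, because each cell has a zero multiplier. So $\mathcal N$ is nilpotent.

For $\varepsilon=0$, the variable $u$ affects $X$ only through $\min(z,0)$. This gives (3.2) with $\Lambda=\prod_kM^u_k/g_k$. ∎

We call a constraint *light* if it contains $u$, and *heavy* otherwise. For every light form $w+u$, the form $w$ is a heavy constraint. The weight of a light form is $\varepsilon$ times a smooth function of $\varepsilon$, whose value at $0$ is $\mu_j$ for $w^j+u$ and zero for the others.

## §4. Stopping Rule in the Case of Unboundedness

This section shows that the stopping rule can be made to apply exactly when a given machine halts.

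A *counter machine* has finitely many states and two nonnegative integer counters. At each step the new state, and a change of $-1$, $0$ or $1$ in each counter, are determined by the old state and by which counters are zero. On input $m$ the counters start at $(m,0)$. We may assume that the halting state differs from the initial state, is entered only with both counters zero, and is never left. There is such a machine whose set of halting inputs is recursively enumerable and many-one complete [13, Chapter 14].

**Theorem 4.1.** *Let $\alpha\in(2/3,1)$ be rational, and let a counter machine be given. There are an unbounded rational problem (2.1) with $b=0$, a set $I$ of $l$ indices, and rational feasible points $x_m>0$ computable from $m$, with the following property. Start Algorithm A at $x_m$, or anywhere in a suitable relative neighborhood of $x_m$.*

*(a) If the machine halts on input $m$, then $c^Tx^{(t)}\to-\infty$. For $i\in I$ we have $x_i^{(t)}\to\infty$ and $p_i^{(t)}\to-1/\sqrt l$. For $i\notin I$ both $x_i^{(t)}$ and $p_i^{(t)}$ tend to $0$.*

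*(b) If it does not halt, then $x^{(t)}\to0$, and $q_t>1/(2n)$ for all $t$.*

*Consequently, for one fixed problem and any tolerance in $(0,1/(2n)]$, it is undecidable from which rational starting points the stopping rule ever applies.*

Three lemmas prepare the proof. Encode a configuration by $\Phi=(s,(o_i),m_1,m_2)$, where $s=1$, the $o_i$ are the indicators of the states, and $m_1,m_2$ are the counters. A vector *represents* the configuration *within $\eta$* if $|s-1|\le\eta$ and every other coordinate is within $\eta$ of $s$ times its exact value.

**Lemma 4.2.** *There are $F$ and $h$, computed by a gate program, with the following properties.*

*(a) Let $\Phi_0$ encode the initial configuration, and let $\Phi_{i+1}=F(\Phi_i)+E_i$ with $\sum_i(m+i+2)|E_i|\le1/10$. Then $\Phi_i$ represents the $i$-th configuration within $1/10$.*

*(b) Let $\Phi$ represent a configuration within $1/5$. If its state is not the halting state, then $h(\Phi)\le-2/5$. If it is the halting configuration, then $h(F^i(\Phi))\ge2/5$ for all $i\ge0$.*

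*Proof.* Put $\operatorname{sat}(x)=\max(0,\min(s,3x-s))$. To each state $i$ and each pattern of zero counters associate the number $\min(\operatorname{sat}(o_i),B_1,B_2)$. Here $B_j=s-\operatorname{sat}(m_j)$ if counter $j$ is zero in the pattern, and $B_j=\operatorname{sat}(m_j)$ otherwise. For a vector which represents a configuration within $1/5$, this number is $s$ for the applicable instruction and $0$ for the others.

Let $F$ keep $s$, and replace each $o_i$ by the sum of the numbers of the instructions leading to state $i$. Let it add to each counter the sum of these numbers multiplied by the prescribed changes. Put $h=2o_{\rm halt}-s$. Then (b) is immediate.

For (a), use induction. In step $i$ the error in $s$ grows by at most $|E_i|$, and the new errors in the state indicators are at most $2|E_i|$. The counters are at most $m+i+1$ after this step, so their errors grow by at most $(m+i+2)|E_i|$. ∎

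Apply Theorem 3.1 to these $F$ and $h$. For use in §5 we allow *errors*: after each step the deviation $S_{t+1}$ may be perturbed by a small amount. For $u\ge0$ put $\bar u=u/(1+u)$.

Let $L_k$ be the step (3.8), (3.9) for $\varepsilon=0$ with the term $\min(z,0)$ deleted. It acts on $X$ alone. Put $L=L_{N-1}\cdots L_0$. By (3.1), after its first application $L$ at least halves $|\Phi|$, and $L$ differs from a nilpotent linear map by $O(|\Phi|)$. Hence

$$|L^iX|\le C2^{-i}|X|.\tag{4.1}$$

**Lemma 4.3.** *There are constants $\kappa,c_0>0$ such that the following holds for all small $\varepsilon$. Suppose that $u_t>0$ and $|X_t|\le\kappa\bar u_t$ at some time of phase $0$. From then on, as long as the error of each step is at most $\varepsilon\bar u_t$, the deviation $X_t$ stays small and*

$$u_{t+1}\ge\tfrac32u_t+c_0u_t^2,\qquad\tfrac14<\sigma_{t+1}/\sigma_t<\tfrac12.$$

*At the points $e_k+S_t$, the $R^N\oplus Y$ part $\Delta_X$ of $\Delta$ is bounded, and its last coordinate satisfies $-\Delta_u\ge c_0u_t(1+u_t)$.*

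*Proof.* Let $X$ be small and $u\ge0$ arbitrary. Write the light forms as $w_i+u$, their weights as $\varepsilon\mu_i'$, and their values at $e_k+S$ as $\ell_i$. The $u$ row of $H\Delta=c$ reads

$$-\Delta_u=\frac{1+\sum_i\mu_i'\,w_i(\Delta_X)\,\ell_i^{-2}}{\sum_i\mu_i'\,\ell_i^{-2}}.\tag{4.2}$$

The other rows read

$$H^{\rm heavy}\Delta_X+\varepsilon\sum_i\mu_i'\,\ell_i^{-2}\big(w_i(\Delta_X)+\Delta_u\big)w_i=\sigma.$$

Both $\ell_i^{-2}$ and $\ell_i^{-2}/\sum_j\mu_j'\ell_j^{-2}$ are smooth functions of $(\varepsilon,X,\bar u)$, including at $\bar u=1$. Eliminating $\Delta_u$ shows that $\Delta_X$ is also such a function. It does not depend on $\bar u$ when $\varepsilon=0$, and it equals $d_k/\theta_k$ when $X=0$ and $\bar u=0$. Therefore

$$\Delta_X(\varepsilon,X,\bar u)=\Delta_X(0,X,0)+O\big(\varepsilon(|X|+\bar u)\big).\tag{4.3}$$

The numerator of (4.2) is smooth in the same variables. It vanishes at $X=0$, $\bar u=0$ for every $\varepsilon$. For $\varepsilon=0$ and $X=0$ it equals

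$$1+\frac1{\theta_k}\sum_j\mu_jr_k(w^j)\Big(\frac{w_k^j}{w_k^j+u}\Big)^2\ \ge\ 1-\frac1{(1+u)^2}\ \ge\ \bar u.$$

The first inequality is (3.7) applied to the negatives of the squares. Thus the numerator is at least $\bar u-O(|X|+\varepsilon\bar u)$.

Fix a small $\kappa_0$ and suppose that $|X|\le\kappa_0\bar u$. Then the numerator is at least $\bar u/2$, and $-\Delta_u$ is at least a positive constant times $u(1+u)$. Since $\Delta_u<0$, the ratio of a light form $w+u$ in (2.2) is at most the larger of $0$ and the ratio of the heavy form $w$. So the heavy forms determine the step length. By (4.3), the step multiplies $\sigma$ by $g_k+O(|X|+\varepsilon)$, and

$$X_{t+1}=L_kX_t+O\big(|X_t|^2+\varepsilon(|X_t|+\bar u_t)\big).\tag{4.4}$$

The stated growth of $u$ follows, errors included.

It remains to maintain $|X|\le\kappa_0\bar u$. By (4.1), choose $i_0$ with $|L^{i_0}X|\le|X|/4$. Suppose that $|X|\le\kappa\bar u$ at phase $0$, and that $\varepsilon\le\kappa$. Since $\bar u$ increases, (4.4) gives $|X_t|\le C\kappa\bar u_t$ during the next $Ni_0$ steps. At their end it gives

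$$|X|\le\big(\kappa/4+C(\kappa^2+\varepsilon)\big)\bar u.$$

Choose $\kappa$ small, and then $\varepsilon$ small. The first bound is then at most $\kappa_0\bar u_t$ and the second at most $\kappa\bar u$. The argument can therefore be repeated. ∎

Use a right inverse of $(\Phi,z)$ to choose a rational $U_0\in\mathcal S$ such that $\Phi(U_0)$ encodes the initial configuration and $z(U_0)=-1$. It is an affine function of $m$, and $|U_0|=O(m+1)$.

**Lemma 4.4.** *Fix a sufficiently small rational $\varepsilon>0$ and any $C_*\ge0$. For every sufficiently large integer $C_1$, the following holds for all $m$. Put $\delta=1/(C_1(m+2)^3)$. Suppose that $|S_0-\delta U_0|\le\delta^2$ and that the error of step $t$ is at most $C_*\delta^24^{-t}$.*

*If the machine does not halt, then $S_t$ stays small and tends to $0$. If it halts, then $S_t$ stays small until a time from which the hypotheses of Lemma 4.3 hold.*

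*Proof.* Write $S_{iN}=\delta\lambda^i(U_i+E_i)$, where $U_i=\mathcal L_\varepsilon S_{(i-1)N}/(\delta\lambda^i)\in\mathcal S$ for $i\ge1$. Let $i_*\le\infty$ be the halting time, and let $m^{(i)}\le m+i$ be the larger counter at time $i$. We claim that, for $i\le i_*$, $\Phi(U_i)$ represents the $i$-th configuration within $1/10$, and

$$-C\le z(U_i)<0,\qquad|U_i|\le C_2(1+m^{(i)}),\qquad|E_i|\le C_3\delta\lambda^i(m+i+2)^2.\tag{4.5}$$

Here $C_2$ is independent of $\varepsilon$, $C_*$ and $C_1$, and $C_3$ is independent of $C_1$. Neither depends on $m$.

Assume the claim up to some $i<i_*$. The bound on $E_{i+1}$ follows from Theorem 3.1(b) and $4^{-N}\le\lambda^2$. Moreover, $U_{i+1}=\lambda^{-1}\mathcal L_\varepsilon U_i+O(|E_i|)$, so (3.1) gives

$$\Phi(U_{i+1})=F(\Phi(U_i))+O(|E_i|),\qquad z(U_{i+1})=\lambda^{-1}h(\Phi(U_i))+O(|E_i|),$$

$$U_{i+1}=\lambda^{-1}\mathcal NU_i+O(1+m^{(i)}).$$

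The bounds in (4.5) give $\sum_i(m+i+2)|E_i|=O(C_3/C_1)$. For large $C_1$, Lemma 4.2 yields the assertions about $\Phi$ and $z$. Iterating the last equation yields the bound on $U_{i+1}$, because $\mathcal N$ is nilpotent and the counters change by at most one per step. This proves the claim, and with it the case $i_*=\infty$.

Suppose that $i_*<\infty$. The counters are then zero, so $|U_{i_*}|\le C_2$. For small $\varepsilon$, the map $\Phi$ belonging to $\varepsilon=0$ sends $U_{i_*}$ to a vector representing the halting configuration within $1/5$.

Follow the orbit of $U_{i_*}$ under $\mathcal L_0$. By (3.1) and (3.2) it obeys

$$\Phi\mapsto\lambda F(\Phi),\qquad z\mapsto\Lambda\max(z,0)+h(\Phi).$$

By Lemma 4.2(b), $z\ge\frac25\Lambda^{i-1}$ after $i\ge1$ periods. From the first period on, $X$ evolves by $L$, so it tends to $0$ by (4.1). Hence there is $i_1$, independent of $\varepsilon$ and $m$, such that $u\ge2$ and $|X|\le\kappa/8$ after $i_1$ periods.

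By Theorem 3.1(b),

$$S_{(i_*+i_1)N}=\delta\lambda^{i_*}\big(\mathcal L_0^{i_1}U_{i_*}+O(\varepsilon)+o(1)\big),$$

where $o(1)\to0$ as $C_1\to\infty$, uniformly in $m$. So at this time $\delta\lambda^{i_*}\le u\le1$ and $|X|\le\kappa\delta\lambda^{i_*}/4\le\kappa\bar u$. All later errors are at most $C_*\delta^2\lambda^{2i_*}$. This is at most $\varepsilon\bar u$ when $2C_*\delta\le\varepsilon$, and $\bar u$ increases from then on. ∎

**Proof of Theorem 4.1.** Take $LP_\varepsilon$ in standard form, with $\varepsilon$ as in Lemma 4.4. Let $I$ index the copies of the light forms, and let $x_m$ correspond to

$$v_m=\delta(e_0+\delta U_0).\tag{4.6}$$

Lemma 4.4 applies, with no errors, to all starting points near $v_m$.

If the machine halts, Lemma 4.3 shows that $u_t$ grows doubly exponentially, while $\sigma_t$ decreases by factors between $1/4$ and $1/2$. So the heavy components tend to $0$, the light ones tend to $\infty$, and the objective $\sigma_t(1-\varepsilon u_t)$ tends to $-\infty$. At the points $e_k+S_t$ the heavy components of $c_p$ are bounded. Every light component equals $(1+o(1))\Delta_u/u_t$, and $\Delta_u/u_t\to-\infty$. Normalizing gives (a).

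If the machine does not halt, then $S_t$ stays small. So $x^{(t)}\to0$ and $c^Tx^{(t)}>0$. Since $b=0$, the vector of ones lies in the null space of $AD_t$, and the components of $c_p^{(t)}$ sum to $c^Tx^{(t)}>0$. As $\|p^{(t)}\|_1\ge1$, the positive components of $p^{(t)}$ sum to more than $1/2$. This proves (b).

In case (a) we have $q_t\to0$. The last assertion follows by taking a machine with an undecidable halting problem. ∎

## §5. Convergence

We now pass to bounded problems, where the question is whether the limit of the iterates is optimal. The analytic center of (2.1) is the feasible point which maximizes $\sum_i\log x_i$.

**Theorem 5.1.** *Let $\alpha\in(2/3,1)$ be rational, and let a counter machine be given. There is a rational problem with a bounded feasible region and a unique optimal solution, and there are rational interior points $x_m$ computable from $m$, with the following properties.*

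*(a) Started at or sufficiently near $x_m$, Algorithm A converges to the optimal solution if the machine halts on input $m$. Otherwise it converges to a fixed nonoptimal vertex.*

*(b) One can append copies of one redundant rational inequality, with the inequality and the number of copies computable from $m$, so that $x_m$ becomes the analytic center and (a) remains true.*

For (a), realize the weights of $LP_\varepsilon$ by repetition and append the constraints

$$1-u\ge0,\qquad1-\sigma\ge0.\tag{5.1}$$

By the choice of $B$, the $R^N\oplus Y$ part of a feasible point has norm $O(\sigma)$, and $\sigma\ge0$. So the region is bounded. The unique optimal solution is $e_u$, with value $-\varepsilon$. The origin is a vertex with value $0$.

For (b), let $w^*$ be the gradient at $v_m$ of the sum of the logarithms of all these constraints. Put $M=\delta^{-2}$, and append $M$ copies of

$$M-w^*(v-v_m)\ge0.\tag{5.2}$$

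They contribute $-w^*$ to the gradient at $v_m$, so $v_m$ is the analytic center. For fixed $\varepsilon$ we have $|w^*|=O(1/\delta)$. Thus, for large $C_1$, the left side of (5.2) lies between $M/2$ and $2M$ on the feasible region, and (5.2) is redundant.

**Lemma 5.2.** *Let $\varepsilon$ be small. In either problem, and from any interior starting point, Algorithm A converges to $e_u$ if and only if some iterate has a negative objective value.*

*Proof.* Necessity is clear. Suppose that the objective has reached a value $-\eta<0$. At all later iterates $v$ we have $\sigma<\varepsilon u\le\varepsilon$ and $u\ge\eta/\varepsilon$. Every light form is then at least $u-O(\varepsilon u)\ge u/2$. So the light forms, $1-\sigma$ and (5.2) stay bounded away from zero.

The remaining constraints vanish at $e_u$, so their relative change from $v$ to $e_u$ is $-1$. Hence $H(v)(v-e_u,v-e_u)$ is bounded along the sequence. By the Cauchy–Schwarz inequality,

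$$c(v)-c(e_u)=H(v)(\Delta,v-e_u)\le C'\|c_p\|_2,$$

with $C'$ independent of the iteration. Each step lowers the objective by $\alpha\|c_p\|_2/q_t\ge\alpha\|c_p\|_2$. So the objective tends to its minimum. The region is compact and the minimizer is unique, so $v^{(t)}\to e_u$. ∎

**Proof of Theorem 5.1.** Fix $\varepsilon$ and start near the point (4.6). The constants in this proof may depend on $\varepsilon$, but not on $m$ or $C_1$.

Consider an iterate with $\sigma_t\le2\delta\,2^{-t}$, with $X_t$ small, and with $u_t$ either small or in $[0,1/\varepsilon]$. The constraints of $LP_\varepsilon$ contribute $\sigma_t^{-2}H(e_k+S_t)$ to the matrix $H$. The appended constraints contribute $O(1)$, since $|w^*|^2/M=O(1)$. Their relative changes during the step are $O(\sigma_t)$, so they do not determine the step length.

The new deviation therefore differs from that for $LP_\varepsilon$ by $O(\sigma_t^2)$. This is an error of at most $C_*\delta^24^{-t}$, for a constant $C_*$. Choose $C_1$ as in Lemma 4.4. By induction on $t$, Lemmas 4.3 and 4.4 apply, and maintain the conditions above, for as long as $u_t\le1/\varepsilon$.

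If the machine does not halt, the iterates converge to the origin. If it halts, $u_t$ eventually exceeds $1/\varepsilon$. The objective is then negative, and Lemma 5.2 gives convergence to $e_u$. ∎

**Corollary 5.3.** *Let $\alpha\in(0,1)$ be rational. Consider rational problems (2.1) with a bounded feasible region, a strictly positive feasible point and a nonconstant objective on that region.*

*(a) If $\alpha\le2/3$, Algorithm A converges to an optimal solution of every such problem from every interior starting point.*

*(b) If $\alpha>2/3$, there is one such problem for which the set of rational starting points leading to the optimum is recursively enumerable and many-one complete. For these starting points, no computable function of their encoding length bounds the number of iterations needed to come within a certain fixed accuracy of the optimal value.*

*(c) If $\alpha>2/3$, it is undecidable, given such a problem and its rational analytic center, whether Algorithm A started there converges to an optimal solution.*

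*Proof.* Part (a) is the theorem of Tsuchiya and Muramatsu [16]. For (b) and (c), apply Theorem 5.1 to a machine with a complete halting set. The iterates from a rational point are rational and computable, so Lemma 5.2 shows that the successful starting points are recursively enumerable. The map $m\mapsto x_m$ is a many-one reduction. A computable bound on the time needed to come within $\varepsilon/2$ of the optimal value $-\varepsilon$ would decide whether the machine halts. ∎
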